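# Semimartingale property for transposition solutions to operator-valued BSEEs, and applications to second variations under model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the first component of the relaxed transposition solution to a linear operator-valued backward stochastic evolution equation in the filtration of a one-dimensional Brownian motion, and let $\phi$ be a test process. We ask whether $\langle P\phi,\phi\rangle$ is a semimartingale obeying Itô's formula. Suppose the diffusion input of $\phi$ ranges over a Hilbert space $V$ on which the semigroup acts. Then the formula holds for all data and all such inputs if and only if the singular values of the embedding of $V$ are $O((\log j)^{-1/2})$. The embedding need not be Hilbert–Schmidt, and the lower order coefficients need not preserve $V$. For a group and one bounded deterministic input, the formula holds for all data if and only if the Gramian of the input has finite von Neumann entropy, whatever the lower order coefficients are. Hence a matrix entry of $P$ can fail to be a semimartingale, already for a stochastic Schrödinger equation with a continuous noise potential. For countably many uniformly bounded linear models with a common group, the averaged entropy decides whether the second variation has a density in time for every terminal cost in a class of $C^2$ costs.

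## 1. Introduction

Let $T>0$, and let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ carry a one-dimensional Brownian motion $W$ with its augmented natural filtration. Let $H$ be a real separable Hilbert space, and let $A$ generate a $C_0$-semigroup $e^{At}$ on $H$. Jing [7] considers the controlled systems
$$dx_\gamma=(Ax_\gamma+a_\gamma(t,x_\gamma,u))\,dt+b_\gamma(t,x_\gamma,u)\,dW,\qquad\gamma\in\Gamma,\tag{1.1}$$
and minimizes the worst average cost over a set of probability measures $\lambda$ on $\Gamma$. The second order conditions in [7] are expressed through the backward stochastic evolution equation (BSEE)
$$dP=-[(A+J)^*P+P(A+J)+K^*PK+K^*Q+QK-F]\,dt+Q\,dW,\quad P(T)=P_T.\tag{1.2}$$
This equation is interpreted by testing it against solutions of
$$d\phi=[(A+J)\phi+u]\,ds+[K\phi+v]\,dW,\qquad\phi(t)=\xi.\tag{1.3}$$

In finite dimensions, Itô's formula shows that for two test processes
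$$\langle P\phi_1,\phi_2\rangle(t)-\int_0^t\big\{\langle F\phi_1,\phi_2\rangle+\Psi+\langle Q\phi_1,v_2\rangle+\langle v_1,Q^*\phi_2\rangle\big\}ds\quad\text{is a martingale},\tag{1.4}$$
where
$$\Psi=\langle P\phi_1,u_2\rangle+\langle Pu_1,\phi_2\rangle+\langle PK\phi_1,v_2\rangle+\langle Pv_1,K\phi_2+v_2\rangle .$$
Transposition solutions are defined by imitating the expectation of (1.4). In [7], the term $\langle Q_\gamma y_\gamma,\partial_ub_\gamma\,\delta u\rangle$, where $y_\gamma$ is the first variation of the state, is used as a density in time: it is averaged over $\gamma$ and restricted to short intervals. This leads to our question.

*When is (1.4) itself true? Is $\langle P\phi,\phi\rangle$ always a semimartingale?*

Several theories of (1.2) do not need an answer. Du and Meng [2] and Fuhrman, Hu and Tessitore [3] define $P$ by a bilinear form. Liu and Tang [11] use a conditionally expected integral equation and obtain an Itô formula with a remainder for spike variations; see also [6]. The relaxed transposition solution of Lü and Zhang [13, 15] exists in general, but provides only an integrated identity.

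Other theories construct $Q$ under additional hypotheses. These include Hilbert–Schmidt data or a smoothing generator [4], and Nemytskii structure [19]. The Itô–Wentzell formula of [5] assumes that the random field has a smooth version. The closest result for general data is the $V$-transposition theory of [14], used in [7, 12]. It gives (1.4) for inputs $v$ in a space $V$ whose embedding in $H$ is Hilbert–Schmidt and which is preserved by $e^{At}$, $J$ and $K$.

We prove the following.

- For every $A,J,K$ and every Hilbert space $V\subset H$ on which the semigroup acts, (1.4) holds for all data and all $V$-valued inputs exactly when the singular values of the embedding are $O((\log j)^{-1/2})$ (Theorem 5.2).
- If $A$ generates a group and $v$ is bounded and deterministic, the exact condition is finite entropy of the Gramian of $v$. It does not depend on $J$ or $K$ (Theorem 5.3).
- Consequently a transposition solution need not solve (1.2) in the usual weak sense (Corollary 5.4 and Example 8.2).
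- For a class of countable linear families (1.1) with a common group, the exact condition is integrability of the entropy against the reference measure (Theorem 5.5).

In the positive results we construct the two $Q$-terms of (1.4) as nonanticipative integrable processes. We do not claim that $Q$ is operator-valued. For an individual random input, we give only a sufficient condition.

The case $J=K=0$ rests on ideas from harmonic analysis, because the $Q$-terms are then matrix paraproducts. Their logarithmic growth with the dimension is due to Katz [8], Nazarov, Treil and Volberg [18], and Nazarov, Pisier, Treil and Volberg [17]. Mei [16] showed that this growth occurs for bounded symbols, using the triangular projection [9], and our lower bound develops his idea. By duality these estimates concern iterated Itô integrals, whose dependence on the tensor norm is studied in [10]. The dyadic splitting and the doubly exponential blocks come from the Rademacher–Menshov–Tandori theory of orthogonal series. The step specific to (1.2) is a comparison over all time scales, which removes $J$ and $K$ from both the upper and the lower bound.

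Section 2 contains preliminaries. Section 3 treats paraproducts, and Section 4 gives the comparison. The main results are stated in Section 5 and proved in Sections 6 and 7. Section 8 gives examples, and Section 9 collects two elementary lemmas.

## 2. Notations and preliminaries

### 2.1. Notations

Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. The symbol $|\cdot|$ denotes the norm of a vector or operator, and $\|\cdot\|_p$ its $L^p(\Omega)$ norm. The Hilbert–Schmidt and trace norms are $|\cdot|_{\rm HS}$ and $|\cdot|_{\rm tr}$. As in [7], an operator-valued map is measurable if its matrix entries are. Processes are identified with their modifications.

Put $\mathcal V=L^2_{\mathbb F}(0,T;L^4(\Omega;H))$, with norm $\|\cdot\|$. Let $\mathfrak K$ be the Banach space of essentially bounded $\mathcal F_T$-measurable random variables whose values are compact self-adjoint operators. Set
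$$(S_rv)(s)=1_{\{s\le r\}}e^{A(r-s)}v(s).$$

Let $\mathcal D_n$ be the partition of $(0,T]$ into $2^n$ equal cells. A cell is written $I=(a,b]$. Its midpoint is $t_I$, and its left and right halves are $I^-$ and $I^+$. The *triangular truncation* of a bilinear form $\beta$ on $\mathcal V$ is
$$\beta^{[n]}(v_1,v_2)=\sum_{\substack{I,I'\in\mathcal D_n\\ I<I'}}\beta(v_11_I,v_21_{I'})=\sum_{l<n}\sum_{I\in\mathcal D_l}\beta(v_11_{I^-},v_21_{I^+}).\tag{2.1}$$

Constants $c,C>0$ depend only on $T$, on bounds for the norms of $J,K$ below, and on a bound for $e^{At}$ on $[0,T]$ (on $[-T,T]$ for a group).

### 2.2. Transposition solutions

Throughout we make the assumptions on (1.2) used in [7]:
$$J,K\in L^4_{\mathbb F}(0,T;L^\infty(\Omega;\mathcal L(H))),\qquad D:=\|P_T\|_2+\int_0^T\|F(s)\|_2\,ds<\infty,$$
with $P_T$ being $\mathcal F_T$-measurable and $F$ progressive. We call $(P_T,F)$ the *data*.

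A *test process* is the mild solution $\phi=\phi^{t,\xi,u,v}$ of (1.3), with $\xi\in L^4_{\mathcal F_t}(\Omega;H)$ and $u,v\in\mathcal V$. Let $\phi^\circ$ be the solution with the same inputs and $J=K=0$. The Burkholder, Hölder and Gronwall inequalities give, for $p=2,4$ and $t\le r\le T$,
$$\|\phi(r)\|_p\le C\Big(\|\xi\|_p+\int_t^r\|u\|_p\,ds+\Big(\int_t^r\|v\|_p^2\,ds\Big)^{1/2}\Big),\tag{2.2}$$
$$\|\phi(r)-\phi^\circ(r)\|_p\le C(r-t)^{1/4}\sup_{t\le s\le r}\|\phi(s)\|_p.\tag{2.3}$$
Define
$$\mathcal B_t(\phi_1,\phi_2)=\mathbb E\langle P_T\phi_1(T),\phi_2(T)\rangle-\mathbb E\int_t^T\langle F\phi_1,\phi_2\rangle\,ds,$$
and put $\mathcal B(v_1,v_2)=\mathcal B_0(\phi^{0,0,0,v_1},\phi^{0,0,0,v_2})$.

**Lemma 2.1** ([15, Theorem 12.9]; see also [7, Section 5]). *There are an adapted $\mathcal L(H)$-valued process $P$ and bounded linear maps $Q^{(t)},\widehat Q^{(t)}$ from the triples $(\xi,u,v)$ into $L^2_{\mathbb F}(t,T;L^{4/3}(\Omega;H))$ such that, for test processes starting at any time $t$,*
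$$\mathcal B_t(\phi_1,\phi_2)=\mathbb E\langle P(t)\xi_1,\xi_2\rangle+\mathbb E\int_t^T\big\{\Psi+\langle Q^{(t)}(\xi_1,u_1,v_1),v_2\rangle+\langle v_1,\widehat Q^{(t)}(\xi_2,u_2,v_2)\rangle\big\}ds.\tag{2.4}$$

This is the relaxed transposition solution. For $\phi_j=\phi^{t,\xi_j,0,0}$, multiplying $\xi_1$ by indicators gives
$$\langle P(t)\xi_1,\xi_2\rangle=\mathbb E_t\Big[\langle P_T\phi_1(T),\phi_2(T)\rangle-\int_t^T\langle F\phi_1,\phi_2\rangle\,ds\Big].\tag{2.5}$$
By Lemma 9.1, this formula alone defines $P(t)$, and $\|P(t)\|_2\le CD$. By the flow property, $(T,P_T)$ in (2.5) may be replaced by $(b,P(b))$ for any $b\ge t$.

If $\xi_1(\cdot),\xi_2(\cdot)$ are adapted and $L^4$-continuous, then $t\mapsto\langle P(t)\xi_1(t),\xi_2(t)\rangle$ is $L^1$-continuous. Indeed, the bracket in (2.5) is $L^1$-continuous by (2.2)–(2.3), and $t\mapsto\mathbb E_t$ is strongly continuous on $L^1$. For fixed $x_1,x_2\in H$, the entry $\langle P(t)x_1,x_2\rangle$ is also bounded in $L^2$, and is therefore continuous in $L^{4/3}$.

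### 2.3. Entropy

Put $\nu_k=2^{2^k-1}$ for $k\ge0$. A *flag* $\mathbf H$ is an increasing sequence of subspaces $H_k\subset H$ with $\dim H_k<\nu_k$. In particular $H_0=\{0\}$. For $1\le n\le\infty$ set
$$|x|_{\mathbf H,n}^2=\sum_{k:\,2^k\le n}2^k\operatorname{dist}(x,H_k)^2,\qquad\|f\|_{\mathbf H,n}^2=\int_0^T\big\||f(s)|_{\mathbf H,n}\big\|_4^2\,ds.$$

For deterministic $f\in L^2(0,T;H)$, let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $\int_0^Tf\otimes f\,ds$. Define
$$\mathcal E_n(f)=\min_{\mathbf H}\|f\|_{\mathbf H,n}^2=\sum_{2^k\le n}2^k\sum_{j\ge\nu_k}\alpha_j,\qquad\mathcal E=\mathcal E_\infty.$$
By Ky Fan's principle, the minimum is attained by the flag of leading eigenvectors. Since $\sum_{\nu_k\le j}2^k\asymp1+\log j$, we have $\mathcal E(f)\asymp\sum_j\alpha_j(1+\log j)$. Hence
$$\mathcal E(f)<\infty\iff\sum_j\alpha_j\log(1/\alpha_j)<\infty.$$
For one implication use $\alpha_j\le j^{-1}\sum_i\alpha_i$. For the other, treat separately the indices with $\alpha_j<j^{-2}$. Thus $\mathcal E(S_Tv)<\infty$ means that the *Gramian* $\int_0^TS_Tv\otimes S_Tv\,ds$ has finite von Neumann entropy.

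**Definition 2.2.** For $v\in\mathcal V$, let $[v]_n$ be the infimum of $|\rho|_{L^2(0,T)}$ over all $\rho$ with the following property: for each $r\in(0,T]$ there is a flag $\mathbf H$ such that
$$\big\||(S_rv)(s)|_{\mathbf H,n}\big\|_4\le\rho(s)\quad\text{for a.e. }s.$$
Write $[v]=[v]_\infty$. We call $v$ *logarithmically tight* if $[v]<\infty$.

Letting $r\downarrow s$ through the rationals shows that $\|v\|\le[v]_n\le[v]$.

For a Hilbert space $V$ continuously embedded in $H$, the singular values of the embedding are
$$s_j=\sup_{E\subset V,\ \dim E=j}\ \min_{0\ne x\in E}\frac{|x|}{|x|_V}.$$
We say that *the semigroup acts on $V$* if it restricts to a $C_0$-semigroup on $V$.

**Lemma 2.3.**

*(i) For $R\in\mathcal L(H)$ and $m\ge0$,*
$$\mathcal E_n(Rf)\le|R|^2\mathcal E_n(f),\qquad\mathcal E_n(f)\le2^{m+1}\sum_{I\in\mathcal D_m}\mathcal E_n(f1_I).$$

*(ii) Let $A$ generate a group, let $v$ be deterministic, and let $\vartheta$ be real and progressive with $\sup_s\|\vartheta(s)\|_4\le1$. Then $[\vartheta v]_n^2\le C\mathcal E_n(S_Tv)$.*

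*(iii) If the semigroup acts on $V$ and $\sup_js_j^2\log j<\infty$, then every $v\in L^2_{\mathbb F}(0,T;L^4(\Omega;V))$ is logarithmically tight.*

*Proof.* (i) The first bound follows from $|Rx|_{R\mathbf H,n}\le|R|\,|x|_{\mathbf H,n}$. For the second, take optimal flags $\mathbf H^I$ for $f1_I$. Put $H_k=\{0\}$ for $k<m$ and $H_{k+m}=\sum_IH^I_k$. This is a flag because $2^m\nu_k\le\nu_{k+m}$. The indices below $m$ contribute at most $2^m\int|f|^2$, and the others at most $2^m\sum_I\mathcal E_n(f1_I)$.

(ii) Let $\mathbf H$ be optimal for $S_Tv$. At time $r$ use the flag $e^{A(r-T)}\mathbf H$, with $\rho=C|S_Tv|_{\mathbf H,n}$.

(iii) The embedding is compact. Its leading singular vectors form a flag for which $|x|_{\mathbf H,\infty}$ is bounded by a constant times $|x|_V$. Use this flag for every $r$. ∎

## 3. Regularities for paraproducts

For an $\mathcal F_T$-measurable operator $G$ with $\|G\|_2<\infty$, and $f,g\in\mathcal V$, put
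$$M^f(t)=\int_0^tf\,dW,\qquad\beta_G(f,g)=\mathbb E\langle GM^f(T),M^g(T)\rangle,\qquad G^\#=\sup_t\mathbb E_t|G|.$$
Then $|G|\le G^\#$ and $\|G^\#\|_2\le2\|G\|_2$. All constants in this section are absolute.

The first lemma is a weighted Brownian form of the estimate in [8, 18]. We include a stopping time proof.

**Lemma 3.1.** *Let $E\subset H$ have finite dimension $d\ge1$, and write $G_t:=\mathbb E_t(G|_E)=G_0+\int_0^tZ\,dW$. For every $E$-valued $L^4$ martingale $M$ and every $g\in\mathcal V$,*
$$\mathbb E\int_0^T|ZM|\,|g|\,ds\le C(1+\log d)\big(\mathbb E\,G^\#|M(T)|^2\big)^{1/2}\Big(\mathbb E\,G^\#\!\int_0^T|g|^2ds\Big)^{1/2}.$$

*Proof. Step 1.* Suppose $|G|_E|\le1$. We show that
$$\mathbb E\int_0^T|ZM|^2ds\le C(1+\log d)^2\,\mathbb E|M(T)|^2.\tag{3.1}$$
For a stopping time $\tau$ and $\xi\in L^2_{\mathcal F_\tau}(\Omega;E)$, the Itô isometry gives
$$\mathbb E_\tau\int_\tau^T|Z\xi|^2ds\le|\xi|^2,\qquad\mathbb E_\tau\int_\tau^T|Z|_{\rm HS}^2\,ds\le d.\tag{3.2}$$
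Let $\tau_j=\inf\{t:\int_0^t|Z|_{\rm HS}^2\,ds\ge j\}\wedge T$ for $j\ge0$. Choose $N=2^p$ with $2d\le N<4d$, and put $j(l)=2^l\lfloor2^{-l}j\rfloor$. On $(\tau_j,\tau_{j+1}]$ write
$$M(s)=\big(M(s)-M(\tau_j)\big)+\sum_{l<p}\big(M(\tau_{j(l)})-M(\tau_{j(l+1)})\big)+M(\tau_{j(p)}).$$
We estimate $\mathbb E\int|Z\,\cdot|^2ds$ for each of these $p+2$ terms.

Each interval $(\tau_j,\tau_{j+1}]$ carries $\int|Z|_{\rm HS}^2\le1$. By Doob's inequality, the first term contributes at most $4\mathbb E|M(T)|^2$.

The term with index $l$ equals $M(\tau_{(2i+1)2^l})-M(\tau_{2i2^l})$ on $(\tau_{(2i+1)2^l},\tau_{(2i+2)2^l}]$ and vanishes off these intervals. By (3.2) and orthogonality of increments, it contributes at most $\mathbb E|M(T)|^2$.

Finally, (3.2) gives $\mathbb P(\tau_{(i+1)N}<T\mid\mathcal F_{\tau_{iN}})\le d/N\le1/2$. So the last term contributes at most
$$\sum_i\mathbb E|M(\tau_{iN})|^21_{\{\tau_{iN}<T\}}\le2\sum_i\mathbb E|M(\tau_{iN})|^21_{\{\tau_{iN}<T=\tau_{(i+1)N}\}}\le8\mathbb E|M(T)|^2.$$
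The triangle inequality proves (3.1).

*Step 2.* In general, put $\sigma_k=\inf\{t:|G_t|\ge2^k\}\wedge T$ and $\Omega_k=\{\sigma_k<T\}$ for $k\in\mathbb Z$. Then $|G_{\sigma_{k+1}}-G_{\sigma_k}|\le2^{k+2}$, and $Z=0$ a.e. outside the union of the intervals $(\sigma_k,\sigma_{k+1}]$. Apply (3.1) to this increment and to the martingale $\mathbb E_t(1_{\Omega_k}M(T))$. This gives
$$\mathbb E\int_{\sigma_k}^{\sigma_{k+1}}|ZM|\,|g|\,ds\le C(1+\log d)\,2^k\big(\mathbb E1_{\Omega_k}|M(T)|^2\big)^{1/2}\Big(\mathbb E1_{\Omega_k}\int_0^T|g|^2ds\Big)^{1/2}.$$
Sum over $k$, using Cauchy–Schwarz and $\sum_k2^k1_{\Omega_k}\le2G^\#$. ∎

Given a flag with orthogonal projections $\Pi_k$, and $n<\infty$, put $\kappa=\lfloor\log_2n\rfloor$. The *blocks* of $x$ are $x^k=(\Pi_{k+1}-\Pi_k)x$ for $k<\kappa$, and $x^\kappa=x-\Pi_\kappa x$. They satisfy
$$\sum_{k\le\kappa}2^k|x^k|^2\le|x|^2_{\mathbf H,n}\le2\sum_{k\le\kappa}2^k|x^k|^2.\tag{3.3}$$

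**Lemma 3.2.** *For any flags $\mathbf H,\mathbf H'$ and $1\le n<\infty$,*
$$|\beta_G^{[n]}(f,g)|\le C\|G\|_2\|f\|_{\mathbf H,n}\|g\|_{\mathbf H',n}.$$
*If $\|f\|_{\mathbf H,\infty}$ and $\|g\|_{\mathbf H',\infty}$ are finite, then $\beta_G^{[n]}(f,\vartheta g)$ converges as $n\to\infty$, uniformly over progressive $\vartheta$ with $|\vartheta|\le1$.*

*Proof.* Let $\varepsilon(s)$ be given by auxiliary independent signs on the cells of $\mathcal D_n$. Set
$$\mathcal N(f)^2=\mathbb E\Big[G^\#\Big(|M^f(T)|^2+\mathbb E_\varepsilon|M^{\varepsilon f}(T)|^2+\int_0^T|f|^2ds\Big)\Big].$$
Suppose $f$ takes values in a space of dimension $d$, and let $Z$ be as in Lemma 3.1. If $\underline s$ is the left endpoint of the cell containing $s$, then
$$\beta_G^{[n]}(f,g)=\mathbb E\int_0^T\langle Z(s)M^f(\underline s),g(s)\rangle\,ds,\qquad M^f(\underline s)=M^f(s)-\mathbb E_\varepsilon[\varepsilon(s)M^{\varepsilon f}(s)].\tag{3.4}$$
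Lemma 3.1 yields
$$|\beta_G^{[n]}(f,g)|\le C(1+\log d)\,\mathcal N(f)\mathcal N(g).\tag{3.5}$$
The same bound holds if instead $g$ takes values in a space of dimension $d$, because
$$\beta_G^{[n]}(f,g)=\beta_G(f,g)-\beta_{G^*}^{[n]}(g,f)-\mathbb E_\varepsilon\beta_G(\varepsilon f,\varepsilon g).$$

Now split general $f$ and $g$ into blocks. By (3.5), a pair $(k,l)\ne(\kappa,\kappa)$ contributes at most
$$C2^{\min(k,l)}\mathcal N(f^k)\mathcal N(g^l)=C2^{-|k-l|/2}\cdot2^{k/2}\mathcal N(f^k)\cdot2^{l/2}\mathcal N(g^l).$$
By (3.3), Hölder's inequality, and Burkholder's inequality in the Hilbert norm $|\cdot|_{\mathbf H,n}$,
$$\sum_k2^k\mathcal N(f^k)^2\le C\|G\|_2\|f\|_{\mathbf H,n}^2.$$
Young's convolution inequality therefore bounds the sum of these pairs. By (2.1), the remaining pair contributes at most $Cn\|G\|_2\|f^\kappa\|\|g^\kappa\|$. Since $n<2^{\kappa+1}$, the estimate follows.

For finite-dimensional $f$, the uniform convergence follows from (3.4) by dominated convergence, with majorant $2|Z|\,|g|\sup_s|M^f(s)|$. The general case follows from the estimate, since $\|f-\Pi_kf\|_{\mathbf H,\infty}\to0$. ∎

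**Lemma 3.3.** *Let $f$ be deterministic, bounded and supported in $(0,b]$. Put $\Sigma=T\sup|f|^2$. For each choice $\theta$ of signs on the cells of $\mathcal D_n$, there is an $\mathcal F_b$-measurable self-adjoint contraction $G_\theta$ such that, on averaging over all choices,*
$$\mathbb E_\theta\,\beta_{G_\theta}^{[n]}(f,\theta f)\ge c\,\mathcal E_n(f)-C\Sigma.$$

*Proof.* Put $\xi_I=\int_If\,dW$ and
$$X=\sum_{I<I'}\theta_{I'}(\xi_I\otimes\xi_{I'}+\xi_{I'}\otimes\xi_I).$$
The choice $G_\theta=\operatorname{sign}X$ gives $\beta^{[n]}_{G_\theta}(f,\theta f)=\frac12\mathbb E|X|_{\rm tr}$. In the rest of the proof, expectations include the average over $\theta$.

Use the optimal flag of $f$, and let $X_k$ be formed from the block $f^k$. These are compressions of $X$ to mutually orthogonal subspaces, so $|X|_{\rm tr}\ge\sum_k|X_k|_{\rm tr}$. Put $\mu_k=\int|f^k|^2ds$. Then $\mathcal E_n(f)\le2\sum2^k\mu_k$. The indices with $k<6$ or $\mu_k\le\Sigma\nu_k^{-1/2}$ contribute at most $C\Sigma$ to this sum. It suffices to prove, for every other $k\le\kappa$, that
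$$\mathbb E|X_k|_{\rm tr}\ge c2^k\mu_k.\tag{3.6}$$

Fix such a $k$, and let $\xi_I$ now denote the increments of $M^{f^k}$. Put
$$\mu=\mu_k,\qquad\delta=\Sigma/\nu_k,\qquad N=\lfloor\nu_k^{1/4}/32\rfloor.$$
Then $\log N\ge c2^k$ and $1024N^2\delta\le\mu$. The covariance operators $\mathcal C_I$ of the $\xi_I$ satisfy
$$\Big|\sum_I\mathcal C_I\Big|\le\alpha_{\nu_k}\le\delta,\qquad\operatorname{tr}\mathcal C_I\le2^{-n}\Sigma\le\delta.$$
We can therefore divide the cells into $N$ consecutive groups, each with total trace at least $\mu/N-\delta\ge\mu/(2N)$. Let $\eta_p$ and $\tilde\eta_p$ be the sums of $\xi_I$ and of $\theta_I\xi_I$ over the $p$-th group. Let $\mathsf G$ be the Gram matrix of these $2N$ vectors. Then $\mathbb E\mathsf G$ is diagonal, with entries at least $\mu/(2N)$.

Given $\theta$, the variables $\langle\xi_I,\xi_{I'}\rangle$ with $I<I'$ are orthogonal to one another and to all the $|\xi_I|^2$. Their second moments are $\operatorname{tr}(\mathcal C_I\mathcal C_{I'})$. Terms with $I=I'$ are independent for different $I$, and $\mathbb E|\xi_I|^4\le3(\operatorname{tr}\mathcal C_I)^2$. Hence
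$$\mathbb E|\mathsf G-\mathbb E\mathsf G|_{\rm HS}^2\le4\Big(2\sum_{I\ne I'}\operatorname{tr}(\mathcal C_I\mathcal C_{I'})+3\sum_I(\operatorname{tr}\mathcal C_I)^2\Big)\le20\mu\delta.$$
By Chebyshev's inequality, the least eigenvalue of $\mathsf G$ is at least $\mu/(4N)$ with probability at least $1/2$.

Let $X'=\sum_{p<q}(\eta_p\otimes\tilde\eta_q+\tilde\eta_q\otimes\eta_p)$ and $\mathsf T=(1_{\{p<q\}})_{p,q\le N}$. The nonzero singular values of $\mathsf T$ are $\big(2\sin\frac{(2j-1)\pi}{4N-2}\big)^{-1}$ for $1\le j<N$. Thus $|\mathsf T|_{\rm tr}\ge cN\log N$. On the event above,
$$|X'|_{\rm tr}=\Big|\mathsf G^{1/2}\begin{pmatrix}0&\mathsf T\\\mathsf T^\top&0\end{pmatrix}\mathsf G^{1/2}\Big|_{\rm tr}\ge\frac{\mu}{2N}|\mathsf T|_{\rm tr}\ge c\mu\log N.$$

Finally, multiply the $\xi_I$ in each group by a common independent sign. This preserves the law of $X_k$, and averaging over these signs gives $X_k-X'$. By convexity $\mathbb E|X_k-X'|_{\rm tr}\le\mathbb E|X_k|_{\rm tr}$. So $\mathbb E|X'|_{\rm tr}\le2\mathbb E|X_k|_{\rm tr}$, which proves (3.6). ∎

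## 4. Properties for adjoint equations

For inputs supported in a cell $I=(a,b]$, define
$$\beta_I(v_1,v_2)=\beta_{P(b)}(S_bv_1,S_bv_2)-\int_a^b\beta_{F(r)}(S_rv_1,S_rv_2)\,dr.$$
The process $K\phi$ need not be logarithmically tight, so we cannot treat it as an extra input. Instead we compare $\mathcal B$ with $\beta_I$ on every dyadic cell.

**Lemma 4.1.** *Let $v_1,v_2$ be supported in $I_0\in\mathcal D_m$, and let $n\ge\max(m,1)$. Then*
$$|\mathcal B^{[n]}(v_1,v_2)-\beta_{I_0}^{[n]}(v_1,v_2)|\le CD\,2^{-m/4}[v_1]_n[v_2]_n,\tag{4.1}$$
$$|\mathcal B^{[n]}(v_1,v_2)|\le CD\,[v_1]_n[v_2]_n.\tag{4.2}$$
*If both inputs are logarithmically tight, then $\mathcal B^{[n]}(v_1,\vartheta v_2)$ converges uniformly over progressive $\vartheta$ with $|\vartheta|\le1$.*

*Proof.* For inputs supported in $I$, (2.5) gives
$$\mathcal B(v_1,v_2)=\mathbb E\langle P(b)\phi_1(b),\phi_2(b)\rangle-\mathbb E\int_I\langle F\phi_1,\phi_2\rangle\,dr.$$
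The form $\beta_I$ is the same expression with $\phi_j^\circ$ in place of $\phi_j$. By (2.2)–(2.3),
$$|(\mathcal B-\beta_I)(v_1,v_2)|\le CD|I|^{1/4}\|v_1\|\|v_2\|.\tag{4.3}$$

On inputs supported in $I^+$ we have $\beta_{I^+}=\beta_I$. For inputs supported in $I^-$, put $\eta_j=\phi_j^\circ(t_I)$ and $\psi_j(r)=e^{A(r-t_I)}\eta_j$. Then $(\beta_{I^-}-\beta_I)(v_1,v_2)$ equals
$$\mathbb E\langle P(t_I)\eta_1,\eta_2\rangle-\mathbb E\langle P(b)\psi_1(b),\psi_2(b)\rangle+\mathbb E\int_{I^+}\langle F\psi_1,\psi_2\rangle\,dr.$$
By (2.5) and (2.3), this expression is at most $CD|I|^{1/4}\|\eta_1\|_4\|\eta_2\|_4$ in absolute value, for arbitrary $\mathcal F_{t_I}$-measurable $\eta_j$. Lemma 9.1 represents it as $\mathbb E\langle G_I\eta_1,\eta_2\rangle$, with
$$\|G_I\|_2\le CD|I|^{1/4}.\tag{4.4}$$

Return to the inputs of the statement, and put $\Delta_I=(\mathcal B-\beta_I)^{[n]}(v_11_I,v_21_I)$. This vanishes for $I\in\mathcal D_n$. For a coarser cell,
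$$\Delta_I=\Delta_{I^-}+\Delta_{I^+}+r_{I,n},$$
where
$$r_{I,n}=(\mathcal B-\beta_I)(v_11_{I^-},v_21_{I^+})+\beta_{G_I}^{[n]}(1_{I^-}S_{t_I}v_1,1_{I^-}S_{t_I}v_2).$$
Consequently
$$\mathcal B^{[n]}(v_1,v_2)=\beta_{I_0}^{[n]}(v_1,v_2)+\sum_{l=m}^{n-1}\ \sum_{I\in\mathcal D_l,\ I\subset I_0}r_{I,n}.\tag{4.5}$$

Let $\rho_j$ be admissible for $v_j$ in Definition 2.2. Lemma 3.2, (4.3) and (4.4) give
$$|r_{I,n}|\le CD|I|^{1/4}|\rho_1|_{L^2(I)}|\rho_2|_{L^2(I)}.$$
Cauchy–Schwarz on each level, followed by summation over $l$, proves (4.1). Lemma 3.2 also bounds the first term of (4.5) by $CD|\rho_1|_{L^2}|\rho_2|_{L^2}$, which proves (4.2).

For logarithmically tight inputs, choose $\rho_j$ with $n=\infty$. The bounds are then independent of $n$ and of the multiplier $\vartheta$. Each paraproduct converges uniformly in $\vartheta$ by Lemma 3.2. Dominated convergence in $I$ and $r$ finishes the proof. ∎

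**Lemma 4.2.** *Let $A$ generate a group and let $F=0$. For every $b\le T$ and every $\mathcal F_b$-measurable self-adjoint contraction $G$, there is a self-adjoint $P_T$ with $\|P_T\|_\infty\le C$ and $P(b)=G$.*

*Proof.* Consider the Banach space of essentially bounded $\mathcal F_t$-measurable self-adjoint operators. For $G'$ in this space, let $\mathcal RG'$ be the value at $t$ given by (2.5), with terminal value $(e^{-Ah})^*G'e^{-Ah}$ at time $t+h$. By (2.3) with $p=2$ and Lemma 9.1,
$$\|\mathcal RG'-G'\|_\infty\le Ch^{1/4}\|G'\|_\infty.$$
For $h$ below a fixed threshold, $\mathcal R$ is invertible and its inverse has norm at most $2$. A bounded number of such steps leads from $b$ to $T$. ∎

## 5. Main results and applications

For a test process $\phi$ on $[0,T]$, define on each cell $(a,b]\in\mathcal D_n$
$$Q_n\phi=Q^{(a)}(\phi(a),0,0),\qquad\widehat Q_n\phi=\widehat Q^{(a)}(\phi(a),0,0).$$
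Up to any time $t$, these processes depend on $\phi$ only through its restriction to $[0,t]$.

**Theorem 5.1 (Itô formula).** *Let $\phi_j=\phi^{0,\xi_j,u_j,v_j}$ for $j=1,2$. Suppose that $v_1,v_2$ are both logarithmically tight, or that one of them is zero. Then the limits*
$$\langle Q\phi_1,v_2\rangle:=\lim_n\langle Q_n\phi_1,v_2\rangle,\qquad\langle v_1,Q^*\phi_2\rangle:=\lim_n\langle v_1,\widehat Q_n\phi_2\rangle$$
*exist in $L^1((0,T)\times\Omega)$, and (1.4) holds. When both inputs are logarithmically tight, the integrand in (1.4) has $L^1$ norm at most*
$$CD\prod_{j=1,2}\big(\|\xi_j\|_4+\|u_j\|+[v_j]\big).$$

If a $V$-transposition solution exists, comparison of the defining identities gives $Q^{(a)}(\xi,0,0)=Q\phi^{a,\xi,0,0}$ in $V^*$. For $V$-valued inputs the limits above are then the usual pairings. With $\phi_1=\phi_2=y_\gamma$, the theorem defines the correction term in the second variation of [7] whenever $\partial_ub_\gamma\,\delta u$ is logarithmically tight, without the invariance assumption (A7) made there.

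**Theorem 5.2 (the admissible spaces).** *Fix $A,J,K$. Let $V$ be a Hilbert space continuously embedded in $H$, on which the semigroup acts. The following are equivalent.*

1. *$\sup_js_j^2\log j<\infty$.*
2. *The limits in Theorem 5.1 exist and (1.4) holds, for all data and all test processes with $v_1,v_2\in L^2_{\mathbb F}(0,T;L^4(\Omega;V))$.*
3. *For $F=0$, every $P_T\in\mathfrak K$, and every $\phi=\phi^{0,0,0,v}$ with deterministic $v\in L^2(0,T;V)$, the process $\langle P\phi,\phi\rangle$ is a semimartingale.*
4. *For all choices in 3, the function $t\mapsto\mathbb E\langle P\phi,\phi\rangle(t)$ has bounded variation.*

**Theorem 5.3 (entropy criterion).** *Let $A$ generate a $C_0$-group, and fix $J,K$. Let $\phi=\phi^{0,\xi,u,v}$, where $v$ is deterministic and bounded. The following are equivalent.*

1. *$\mathcal E(S_Tv)<\infty$.*
2. *For all data, the limits in Theorem 5.1 exist and (1.4) holds with $\phi_1=\phi_2=\phi$.*
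3. *For $F=0$ and every $P_T\in\mathfrak K$, the process $\langle P\phi,\phi\rangle$ is a semimartingale.*
4. *For $F=0$ and every $P_T\in\mathfrak K$, the function $t\mapsto\mathbb E\langle P\phi,\phi\rangle(t)$ has bounded variation.*

A constant $x\in D(A)$ is a test process, with $u=-(A+J)x$ and $v=-Kx$. This gives the following consequence.

**Corollary 5.4.** *Let $A$ generate a group, let $K$ be deterministic and bounded, and let $x\in D(A)$. The matrix entry $\langle P(t)x,x\rangle$ is a semimartingale for all data if and only if $\mathcal E(S_T(Kx))<\infty$. Otherwise it fails to be one for $F=0$ and some $P_T\in\mathfrak K$.*

We now turn to model uncertainty. Fix a uniformly bounded orthonormal basis $(\varphi_j)$ of $L^2(0,T)$. Introduce the uncontrolled $\ell^2$-valued state component
$$z(t)=\Big(2^{-j}\int_0^t\varphi_j\,dW\Big)_{j\ge1}.$$
Its terminal value generates $\mathcal F_T$ up to null sets.

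Let $\Gamma$ be countable and let $A$ generate a group. Let $J_\gamma(t),K_\gamma(t)\in\mathcal L(H)$ and $B_\gamma(t)\in H$ be deterministic, measurable, and bounded uniformly in $(\gamma,t)$. For controls with values in $[-1,1]$, consider
$$dx_\gamma=(A+J_\gamma)x_\gamma\,dt+(K_\gamma x_\gamma+B_\gamma u)\,dW,\qquad x_\gamma(0)=0,$$
$$\mathcal J(u;\lambda)=\int_\Gamma\mathbb E\,h_\gamma(x_\gamma(T),z(T))\,\lambda(d\gamma).$$
Let $\mathfrak H$ be the Banach space of families $h_\gamma\in C^2(H\times\ell^2)$ satisfying
$$h_\gamma(0,z)=0,\qquad\partial_xh_\gamma(0,z)=0,\qquad|h|_{\mathfrak H}:=\sup_{\gamma,x,z}|\nabla^2h_\gamma(x,z)|<\infty.$$
This is a problem of the form (1.1) with deterministic coefficients. If $h\ge0$, then $\bar u=0$ is optimal for any uncertainty set, and every measure in that set is a worst-case measure at $\bar u$. The second variation up to time $t$ is
$$\mathfrak q(t)=\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}\mathcal J(\epsilon1_{(0,t]};\lambda).$$

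**Theorem 5.5.** *In this setting, fix a probability measure $\lambda$ on $\Gamma$. If*
$$\int_\Gamma\mathcal E(S_TB_\gamma)\,\lambda(d\gamma)<\infty,$$
*then $\mathfrak q$ is absolutely continuous for every $h\in\mathfrak H$. Otherwise $\mathfrak q$ has unbounded variation for some nonnegative $h\in\mathfrak H$.*

In the second case, no integrable density that is nonanticipative in the perturbation, and vanishes where the perturbation vanishes, can represent the second variation.

## 6. The Itô formula

*Proof of Theorem 5.1.* For $I=(a,b]\in\mathcal D_n$, put
$$\phi_j^{I,0}=\phi^{a,\phi_j(a),0,0},\qquad\phi_j^{I,u}=\phi^{a,0,u_j1_I,0},\qquad\phi_j^{I,v}=\phi^{a,0,0,v_j1_I}.$$
Their sum equals $\phi_j$ on $I$. Let $\phi_j^{(n)}$ equal $\phi_j^{I,0}$ on each $I$. By (2.2), $\sup_s\|\phi_j^{(n)}(s)-\phi_j(s)\|_4\to0$.

*Step 1: the correction terms.* For $v\in\mathcal V$, identity (2.4) gives
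$$L_n(v):=\sum_{I\in\mathcal D_n}\mathcal B_a(\phi_1^{I,0},\phi^{a,0,0,v1_I})=\mathbb E\int_0^T\langle Q_n\phi_1+PK\phi_1^{(n)},v\rangle\,ds.\tag{6.1}$$
When a cell $I$ is bisected, the first argument on $I^+$ gains the response to the inputs on $I^-$. Therefore
$$L_n(v)=L_0(v)+\sum_{l<n}\sum_{I\in\mathcal D_l}\mathcal B_0\big(\phi^{0,0,u_11_{I^-},0},\phi^{0,0,0,v1_{I^+}}\big)+\mathcal B^{[n]}(v_1,v).$$
By (2.2), $|L_0(v)|\le CD\|\xi_1\|_4\|v\|$, and level $l$ of the double sum is bounded by $CD2^{-l/2}\|u_1\|\|v\|$.

Together with Lemma 4.1, this shows that $L_n(\vartheta v_2)$ converges uniformly over progressive $|\vartheta|\le1$. If one input is zero, the last term vanishes and the lemma is not needed. Taking for $\vartheta$ the sign of the difference of two integrands shows that $\langle Q_n\phi_1+PK\phi_1^{(n)},v_2\rangle$ is Cauchy in $L^1$. Its second summand converges, so the first does too.

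The same argument with the adjoint data treats $\widehat Q_n$. These bounds, (4.2) and Hölder's inequality give the stated $L^1$ estimate.

*Step 2: the diagonal terms.* We claim that for all $v_1,v_2\in\mathcal V$,
$$\sum_{I\in\mathcal D_n}\mathcal B(v_11_I,v_21_I)\longrightarrow\mathbb E\int_0^T\langle Pv_1,v_2\rangle\,ds.\tag{6.2}$$
Both sides are bounded bilinear forms, uniformly in $n$. So we may assume $v_j=w_jx_j$, where $x_j\in H$ and $w_j$ is a bounded adapted dyadic step process. By (2.3) and strong continuity of the semigroup,
$$\mathcal B(v_11_I,v_21_I)=\mathbb E\big[w_1w_2\langle P(b)x_1,x_2\rangle(W(b)-W(a))^2\big]+o(|I|),$$
uniformly in $I$. Continuity of the matrix entry in $L^{4/3}$ allows us to replace $P(b)$ by $P(a)$. Conditioning on $\mathcal F_a$ then gives a Riemann sum for the right side of (6.2).

*Step 3: the martingale property.* Put
$$Y(t)=\langle P\phi_1,\phi_2\rangle(t)-\int_0^t\langle F\phi_1,\phi_2\rangle\,ds.$$
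Fix dyadic times $s<t$ and $O\in\mathcal F_s$. For a cell $I\subset(s,t]$, apply (2.5) at both endpoints to obtain
$$\mathbb E1_O(Y(b)-Y(a))=\sum_{\substack{\iota,\iota'\in\{0,u,v\}\\(\iota,\iota')\ne(0,0)}}\mathcal B_a(\phi_1^{I,\iota},1_O\phi_2^{I,\iota'}).$$
The indicator can be placed in either argument. Sum over these cells and let $n\to\infty$.

- The pairs $(u,u)$, $(u,v)$ and $(v,u)$ contribute $O(2^{-n/2})$, by (2.2).
- By (2.4), the pairs $(0,u)$ and $(u,0)$ yield the integrands $\langle P\phi_1,u_2\rangle$ and $\langle Pu_1,\phi_2\rangle$.
- By Step 1, the pairs $(0,v)$ and $(v,0)$ yield the two correction terms, together with $\langle PK\phi_1,v_2\rangle+\langle Pv_1,K\phi_2\rangle$.
- By (6.2), the pair $(v,v)$ yields $\langle Pv_1,v_2\rangle$.

This proves the martingale identity for (1.4) at dyadic times. It extends to all times by $L^1$-continuity. ∎

## 7. Necessity of the conditions

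Call a terminal value *elementary* if it equals $G(z(T))$, where $G$ is a smooth function of finitely many coordinates with bounded derivatives, and its values are self-adjoint contractions supported on one finite-dimensional subspace.

Every $\mathcal F_T$-measurable self-adjoint contraction is a limit of elementary ones, in probability for the strong operator topology. To see this, compress to a finite-dimensional subspace, condition on finitely many coordinates of $z(T)$, and mollify.

**Lemma 7.1.** *Let $A$ generate a group, and let $\lambda$ be a probability measure on a countable set $\Gamma$. Suppose that $J_\gamma,K_\gamma$ have uniformly bounded norms, that $F_\gamma=0$, and that $v_\gamma$ is deterministic with $|v_\gamma|\le1$. Let $\phi_\gamma$ be the test process with inputs $(0,0,v_\gamma)$. For deterministic $|\theta_I|\le1$, put*
$$Y=\int_\Gamma\langle P_\gamma\phi_\gamma,\phi_\gamma\rangle\,d\lambda,\qquad R=\sum_{I\in\mathcal D_n}\theta_I(Y(b)-Y(a)),\qquad e_n=\int_\Gamma\mathcal E_n(S_Tv_\gamma)\,d\lambda.$$
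*Whenever $n\ge C$ and $e_n\ge C$, one can choose $\theta$ and elementary terminal values $P_{T,\gamma}$ so that*
$$\mathbb ER\ge ce_n,\qquad\mathbb P(R\ge ce_n)\ge c.$$

*Proof.* Write $Y_\gamma,R_\gamma$ for the quantities belonging to one model, and $\phi^t_\gamma$ for the response to $v_\gamma1_{(0,t]}$. By (2.5),
$$Y_\gamma(t)=\mathbb E_t\langle P_{T,\gamma}\phi_\gamma^t(T),\phi_\gamma^t(T)\rangle.\tag{7.1}$$
Suppose $P_{T,\gamma}$ is bounded and self-adjoint. Let $\vartheta$ be a step process with values $\vartheta_I\in L^4_{\mathcal F_a}(\Omega)$. Expanding (7.1) gives
$$\mathbb E\sum_I\vartheta_I(Y_\gamma(b)-Y_\gamma(a))=2\mathcal B_\gamma^{[n]}(v_\gamma,\vartheta v_\gamma)+\sum_I\mathcal B_\gamma(v_\gamma1_I,\vartheta v_\gamma1_I),\tag{7.2}$$
where $\mathcal B_\gamma$ is the form $\mathcal B$ of model $\gamma$.

*Step 1: an upper bound.* Let the terminal values be self-adjoint contractions. Put $d_I=\mathbb E_a(Y_\gamma(b)-Y_\gamma(a))$. For $\zeta\ge0$ with $\|\zeta\|_4\le1$, take $\vartheta_I=\operatorname{sign}(d_I)\,\mathbb E_a\zeta$. By (7.2), (4.2) and Lemma 2.3(ii),
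$$\mathbb E\,\zeta\sum_I|d_I|\le C\mathcal E_n(S_Tv_\gamma).$$
So $\|\sum_I|d_I|\|_{4/3}$ obeys this bound.

The martingale differences $Y_\gamma(b)-Y_\gamma(a)-d_I$ have sum $Y_\gamma(T)-\sum_Id_I$. Also $\|Y_\gamma(T)\|_2\le C\|v_\gamma\|^2\le C\mathcal E_n(S_Tv_\gamma)$. Burkholder's inequality for martingale transforms, followed by integration over $\gamma$, gives
$$\|R\|_{4/3}\le Ce_n.\tag{7.3}$$

*Step 2: a lower bound.* Fix $I_0=(a_0,b_0]\in\mathcal D_m$ and $n\ge m$. Let $\theta$ consist of signs on the cells inside $I_0$, and vanish elsewhere. Apply Lemma 3.3 to $f_\gamma=S_{b_0}(v_\gamma1_{I_0})$, obtaining $G_{\theta,\gamma}$. By Lemma 4.2, choose $P_{T,\gamma}$ with $P_\gamma(b_0)=G_{\theta,\gamma}$ and $\|P_{T,\gamma}\|_\infty\le C_1$, where $C_1$ does not depend on $m$.

In (7.2), the diagonal sum is bounded by a constant. So is the contribution $2\mathcal B_\gamma(v_\gamma1_{(0,a_0]},\theta v_\gamma)$ of the earlier input. Thus (4.1) and Lemma 2.3(ii) yield
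$$\mathbb ER_\gamma\ge2\beta^{[n]}_{G_{\theta,\gamma}}(f_\gamma,\theta f_\gamma)-C2^{-m/4}\mathcal E_n(1_{I_0}S_Tv_\gamma)-C.$$
Average over the signs. Since $1_{I_0}S_Tv_\gamma=e^{A(T-b_0)}f_\gamma$, Lemmas 3.3 and 2.3(i) give
$$\mathbb E_\theta\mathbb ER_\gamma\ge(c-C2^{-m/4})\,\mathcal E_n(1_{I_0}S_Tv_\gamma)-C.$$

Fix $m$ so large that the coefficient is at least $c/2$. By Lemma 2.3(i), some $I_0\in\mathcal D_m$ satisfies
$$\int_\Gamma\mathcal E_n(1_{I_0}S_Tv_\gamma)\,d\lambda\ge2^{-2m-1}e_n.$$
Integrate over $\gamma$, choose a sign pattern whose value is at least the average, and divide the terminal values by $C_1$. This gives $\mathbb ER\ge ce_n-C$, and hence $\mathbb ER\ge c'e_n$ for large $e_n$.

By (7.1) and dominated convergence, we can replace the terminal values by elementary ones, at the cost of decreasing $c'$. Finally,
$$c'e_n\le\mathbb ER\le\tfrac12c'e_n+\|R\|_{4/3}\,\mathbb P(R\ge\tfrac12c'e_n)^{1/4},$$
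and (7.3) completes the proof. ∎

We use the following standard facts about sums such as $R$, taken over all $n$ and $\theta$. If $Y$ is a semimartingale, they are bounded in probability. If $\mathbb EY$ has bounded variation, their expectations are bounded.

*Proof of Theorem 5.3.* Lemma 2.3(ii) and Theorem 5.1 show that 1 implies 2. Clearly 2 implies 3 and 4.

Suppose 1 fails. Write $\phi=\phi'+\phi''$, with $\phi'=\phi^{0,0,0,v}$. Since $\phi''$ has zero diffusion input, Theorem 5.1 shows that $\langle P\phi,\phi\rangle-\langle P\phi',\phi'\rangle$ is a semimartingale with absolutely continuous mean. We may therefore assume $\phi=\phi'$ and, by scaling, $|v|\le1$.

Apply Lemma 7.1 to this single model. As $e_n\to\infty$, the sums $R$ are unbounded in probability over the unit ball of $\mathfrak K$, and their expectations are unbounded too. By (7.1), each sum is a continuous linear function of $P_T$ with values in $L^1$. Lemma 9.2 shows that 3 and 4 both fail. ∎

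*Proof of Theorem 5.2.* Lemma 2.3(iii) and Theorem 5.1 show that 1 implies 2, and 2 implies 3 and 4.

Suppose 1 fails. Since $s_j$ is nonincreasing, $ns_{2^n}^2$ is unbounded. Put $N=2^n$. Choose $H$-orthonormal vectors $x_1,\dots,x_N\in V$ with $|x_i|_V\le2/s_N$, and let $f=x_i$ on $((i-1)/N,i/N]$. The operator $\int_0^1f\otimes f\,ds$ has $N$ eigenvalues equal to $1/N$. Since $\nu_\kappa\le N/2$ for $\kappa=\lfloor\log_2n\rfloor$, we get $\mathcal E_n(f)\ge n/4$.

Apply Lemma 7.1 on $[0,1]$ with $A=J=K=0$. For large $n$, it provides an elementary $G$ and a sum $R^0$ such that
$$\mathbb ER^0\ge cn,\qquad\mathbb P(R^0\ge cn)\ge c.$$

Keep $n$ fixed and let $h=2^{-m}T$. Transfer $G$ and $R^0$ to the interval $(T-h,T]$ by Brownian scaling, obtaining $G_h$ and $R_h^0$. In the original equation take
$$P_T=G_h,\qquad v(s)=\frac{s_N}{2\sqrt h}\,f\Big(\frac{s-T+h}{h}\Big)1_{(T-h,T]}(s).$$
Then $|v|_{L^2(0,T;V)}\le1$. By (2.3) and strong continuity of the semigroup at the finitely many $x_i$,
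$$\sup_t\Big\|\phi^t(T)-\int_0^tv\,dW\Big\|_2\to0\qquad(h\to0).$$
Formula (7.1) holds for any semigroup. It shows that the corresponding sum $R$ for the original equation satisfies $\|R-\frac14s_N^2R_h^0\|_1\to0$.

Hence these sums are unbounded in probability, and have unbounded expectations, over a bounded subset of $\mathfrak K\times L^2(0,T;V)$. They are continuous homogeneous cubic polynomials in $(P_T,v)$. By Lemma 9.2, both 3 and 4 fail. ∎

*Proof of Theorem 5.5.* Take $v_\gamma=B_\gamma$, $F_\gamma=0$ and $P_{T,\gamma}=-\partial_{xx}h_\gamma(0,z(T))$. The state for the control $\epsilon1_{(0,t]}$ is $\epsilon\phi_\gamma^t$. Differentiation under the expectation and (7.1) give $\mathfrak q=-\mathbb EY$.

By Theorem 5.1 and Lemma 2.3(ii), if $\mathcal E(S_TB_\gamma)<\infty$ then $\mathbb EY_\gamma$ is absolutely continuous, with variation at most $C|h|_{\mathfrak H}\mathcal E(S_TB_\gamma)$. Summation over $\gamma$ proves the first assertion.

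Suppose the averaged entropy is infinite. Since $\mathfrak q$ is quadratic in $B$, we may assume $|B_\gamma|\le1$. Then $e_n\to\infty$ by monotone convergence. Given elementary terminal values $G_\gamma(z(T))$, put
$$h_\gamma(x,z)=-\tfrac12\langle G_\gamma(z)x,x\rangle\,\chi(|x|^2/\eta_\gamma^2),$$
where $\chi\in C_c^\infty(\mathbb R)$ equals one near zero. The $xx$-derivative is bounded by a constant depending only on $\chi$. The other second derivatives tend to zero uniformly as $\eta_\gamma\to0$. So a fixed ball of $\mathfrak H$ realizes all elementary families.

By Lemmas 7.1 and 9.2, the families $h$ for which $\mathfrak q$ has bounded variation form a proper linear subspace of $\mathfrak H$. This subspace cannot contain the unit ball centred at the family $h_\gamma=|x|^2$. By Taylor's formula, every family in that ball is nonnegative. ∎

## 8. Motivating examples

**Example 8.1 (heat equation).** Let $A=\Delta$ be the Dirichlet Laplacian on a bounded smooth domain in $\mathbb R^d$. Let $J,K$ be multiplication by bounded adapted random potentials, with no spatial regularity.

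By Weyl's law, the space $V=D((-\Delta)^{s/2})$ has a Hilbert–Schmidt embedding in $L^2$ only when $s>d/2$. Such potentials need not preserve this space. On the other hand, the spaces
$$V_r=D\big((\log(2-\Delta))^r\big),\qquad r\ge0,$$
have $s_j\asymp(1+\log j)^{-r}$. By Theorem 5.2, in every dimension the Itô formula holds for all data and all $V_r$-valued inputs exactly when $r\ge1/2$.

**Example 8.2 (Schrödinger equation).** Let $H=L^2(\mathbb R/2\pi\mathbb Z;\mathbb C)$, with normalized measure and the real inner product. Let $T=2\pi$, and let $\sigma$ be a bounded real function. Take
$$A=i\Delta,\qquad J=-\tfrac12\sigma^2,\qquad K=i\sigma.$$
The homogeneous equation (1.3) is then the mass-conserving Schrödinger equation with noise potential $\sigma$.

Take the constant function $x=1\in D(A)$. Let $v_k$ be the component of $Kx=i\sigma$ at frequencies $\pm k$. Then
$$e^{At}Kx=v_0+\sum_{k\ge1}\big(\cos(k^2t)\,v_k-\sin(k^2t)\,iv_k\big).$$
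So the Gramian has the eigenvalues $2\pi|\hat\sigma(k)|^2$, $k\in\mathbb Z$. By Corollary 5.4, $\langle P(t)1,1\rangle$ is a semimartingale for all data if and only if
$$\sum_k|\hat\sigma(k)|^2\log\frac1{|\hat\sigma(k)|}<\infty.\tag{8.1}$$

Every $\sigma$ of bounded variation satisfies (8.1), but some continuous functions do not. By the theorem of de Leeuw, Kahane and Katznelson [1], every $\ell^2$ sequence is dominated in modulus by the Fourier coefficients of a continuous function. Apply this to $k^{-1/2}(\log k)^{-1}$, $k\ge2$. The resulting function violates (8.1). The $\ell^2$ sequences satisfying (8.1) form a vector space, so its real or imaginary part also violates (8.1).

For this continuous real potential and a suitable $P_T\in\mathfrak K$, the entry $\langle P(t)1,1\rangle$ is not a semimartingale. Thus the transposition solution does not satisfy (1.2) entry by entry, for any choice of $Q$, although $A,J,K$ are deterministic and independent of time.

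## 9. Appendix

The first lemma is a variant of the representation arguments in [2, 11, 15].

**Lemma 9.1.** *Let $\beta$ be a bilinear form on $L^4_{\mathcal F_t}(\Omega;H)$ such that*
$$\beta(1_O\xi,\eta)=\beta(\xi,1_O\eta)\quad(O\in\mathcal F_t),\qquad|\beta(\xi,\eta)|\le L\|\xi\|_4\|\eta\|_4.$$
*Then $\beta(\xi,\eta)=\mathbb E\langle G\xi,\eta\rangle$ for an $\mathcal F_t$-measurable operator $G$ with $\|G\|_2\le L$. If the bound holds with $L^2$ norms, then $\|G\|_\infty\le L$.*

*Proof.* Let $x,y$ range over a countable dense rational subspace of $H$. Let $g(x,y)$ be the density of the measure $O\mapsto\beta(1_Ox,y)$. It is almost surely bilinear over $\mathbb Q$.

Let $g^*$ be the maximum of $|g(x,y)|/(|x||y|)$ over finitely many pairs of nonzero vectors. Test $\beta$ on a measurably chosen maximizing pair, with both vectors scaled to length $(g^*\wedge N)^{1/2}$ and with the appropriate sign. This gives $\|g^*\wedge N\|_2^2\le L\|g^*\wedge N\|_2$. By monotone convergence, $g$ extends to a random bounded bilinear form whose operator satisfies $\|G\|_2\le L$. The representation follows by density.

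For the last assertion, test on $1_Ox$ and $\pm1_Oy$. ∎

The second lemma is the Banach–Steinhaus theorem for polynomials.

**Lemma 9.2.** *Let $R_\alpha$ be continuous homogeneous polynomials of a fixed degree $d\ge1$ from a Banach space into $L^1(\Omega)$. If $\{R_\alpha(x)\}_\alpha$ is bounded in probability for every $x$, then so is $\{R_\alpha(x):\alpha,\ |x|\le1\}$. The same implication holds for the expectations $\mathbb ER_\alpha$.*

*Proof.* Fix $\epsilon>0$. The closed sets
$$\{x:\sup_\alpha\mathbb P(|R_\alpha(x)|>N)\le\epsilon\},\qquad N\in\mathbb N,$$
cover the space. By Baire's theorem, one of them contains a ball centred at some $x_0$. The identity
$$d!\,R_\alpha(y)=\sum_{i=0}^d(-1)^{d-i}\binom diR_\alpha(x_0+iy)$$
gives $\sup_\alpha\mathbb P(|R_\alpha(y)|>2^dN)\le(d+1)\epsilon$ for all small $y$. Homogeneity finishes the proof. Expectations are the special case of constant random variables. ∎
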